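# Topological Classification of Compact Self-Adjoint Contractive Systems on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to a continuous change of coordinates, $\dot y=-y$ is the only complete contractive flow on a Euclidean space. Diffusion cannot be run backward, so this normal form fails for parabolic equations.

This paper classifies the systems $\dot x=-Ax$ on infinite-dimensional Hilbert spaces, where $A$ is self-adjoint and positive definite with compact resolvent. First, two such systems are topologically conjugate if and only if the relative spectral gaps that persist at high frequency occur in both spectra, with the same indices and asymptotically the same endpoints. Second, the conjugacy and its inverse can be chosen uniformly continuous on bounded sets if and only if the ratio of the $k$th eigenvalues tends to one. Both conditions remain necessary when Lipschitz nonlinearities are added. They remain sufficient if the nonlinear systems are contractive and the differences of consecutive eigenvalues are unbounded. Finally, we apply the results to reaction-diffusion systems. In particular, all Dirichlet heat equations on smooth bounded domains, in all dimensions, are topologically conjugate in $L^2$, while uniform conjugacy detects exactly the dimension and the volume.

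## 1. Introduction

**Problem statement and motivation.** Cisneros-Velarde, Jafarpour and Bullo [1] extended contraction theory to Hilbert spaces and applied it to reaction-diffusion systems. Their criteria tell us when a system contracts. We ask how many different dynamics such criteria describe.

On $\mathbb R^n$ there is only one. Every nonconstant trajectory of a complete contractive flow crosses a sphere around the equilibrium exactly once. Matching the crossings turns the flow into $\dot y=-y$. The same argument works for globally Lipschitz vector fields on Hilbert spaces. It fails for the heat equation, whose trajectories may start inside the sphere and have no past. Is there a normal form in this case? Does it depend on the domain, or on its dimension?

**Literature review.** The finite-dimensional normal form is classical for linear systems [2]. It was extended to asymptotically stable nonlinear systems in [3, 4].

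For parabolic equations, Lu [5] proved a Hartman–Grobman theorem in one space dimension. Liu, Lu and Shi [6] recently proved one for the Navier–Stokes equation on $\mathbb T^3$, and they report related results for reaction-diffusion equations on tori of any dimension. Such theorems compare a system with its own linearization. They do not determine which linear systems are equivalent.

Xin and Hou [7] study topological conjugacy of diagonal operators in discrete time. For heat semigroups, linear conjugacy amounts to isospectrality, the subject of Kac's question [8]. Conjugacy by a linear order isomorphism determines a compact manifold [9]. We know of no earlier classification of heat semigroups under homeomorphisms of the Hilbert space.

Some of our tools are borrowed. Lemma 4.2 adapts the derivation argument behind the Szlenk index [10]. The fixed-point step in Theorem 4.1(ii) is modeled on Gorelik's principle [11]. These two ideas were combined in Banach space geometry in [12]. The edge slides in Lemma 3.4 are the usual Nielsen moves on graphs. The proof of Theorem 3.7 follows Lu's method of nested invariant manifolds and foliations [5].

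**Contributions.** First, we give complete invariants for topological conjugacy and for uniform conjugacy of positive definite self-adjoint linear systems with compact resolvent (Theorem 3.1). Such a system is conjugate to the one-dimensional heat equation exactly when $\lambda_{k+1}/\lambda_k\to1$. The main construction lets the two halves of an eigenline decay at slightly different rates. The line then becomes an edge of a graph on the spectrum. Sliding edges moves modes between distant rates while almost preserving the norm.

Second, we show that the invariants survive arbitrary Lipschitz nonlinearities and can be detected on any open set of states (Theorem 4.1). The full classification extends to contractive nonlinear systems with $\sup_k(\lambda_{k+1}-\lambda_k)=\infty$, without any differentiability assumption.

Finally, we treat the semi-contractive linear reaction-diffusion systems of [1] with positive diagonal diffusion. Each is conjugate to its reaction ODE times the one-dimensional heat equation (Theorem 5.1).

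**Paper organization.** Section 2 fixes the setting. Section 3 states the classification and constructs the conjugacies. Section 4 proves that the conditions are necessary. Section 5 treats reaction-diffusion systems, and Section 6 concludes.

## 2. Preliminaries and notation

### 2.1 Notation and useful results

The Hilbert spaces $\mathcal X,\mathcal X'$ are real, separable and infinite-dimensional. We write $B(x,r)$ for an open ball and $\rightharpoonup$ for weak convergence. From topology we use Brouwer's fixed point theorem, invariance of domain, and the homology of spheres.

Since $se^{-s}\le1$ for $s\ge0$, differentiation with respect to $\log\lambda$ gives
$$
|e^{-\lambda t}-e^{-\lambda' t}|\le|\log(\lambda'/\lambda)|\qquad(\lambda,\lambda'>0,\ t\ge0). \tag{1}
$$

We also use Weyl's law. For the Dirichlet or Neumann Laplacian on a smooth bounded domain $\Omega\subset\mathbb R^m$, the number of eigenvalues up to $\mu$ is asymptotic to $c_m|\Omega|\mu^{m/2}$, where $c_m>0$ depends only on $m$.

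### 2.2 Parabolic systems on Hilbert spaces

We consider systems
$$
\dot x=-Ax+F(x). \tag{2}
$$
Here $A$ is self-adjoint and has an orthonormal basis of eigenvectors, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. The map $F:\mathcal X\to\mathcal X$ is globally Lipschitz. Primes refer to a second system of the same form. The *one-dimensional heat equation* is $w_t=w_{xx}$ on $L^2(0,\pi)$ with Dirichlet conditions, for which $F=0$ and $\lambda_k=k^2$.

Mild solutions of (2) define a continuous semiflow $\phi_t$. By Duhamel's formula,
$$
\phi_t(x)=e^{-tA}x+O(t)\quad\text{as }t\to0^+,\text{ uniformly on bounded sets.} \tag{3}
$$
This has two consequences.

- **(W1)** If $x_n\rightharpoonup x$, then $\phi_{t_n}(x_n)\to x$ for some $t_n\to0^+$. Indeed, $e^{-tA}(x_n-x)\to0$ for each $t>0$ by compactness, and a diagonal choice gives $t_n$.
- **(W2)** If $(x_n)$ is bounded and $t_n\to0^+$, then $\phi_{t_n}(x_n)-x_n\rightharpoonup0$. Indeed, $\langle e^{-t_nA}x_n-x_n,z\rangle=\langle x_n,e^{-t_nA}z-z\rangle\to0$.

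The system is *contractive* if, for some equivalent norm and some $c>0$,
$$
\|\phi_t(x)-\phi_t(y)\|_*\le e^{-ct}\|x-y\|_*\qquad(x,y\in\mathcal X,\ t\ge0).
$$
This holds if $F=0$. More generally, it holds if the vector field satisfies the integral contractivity condition of [1] on the domain of $A$.

**Definition 2.1 (Conjugacies).** A *conjugacy* is a homeomorphism $h$ between the two state spaces with $h\circ\phi_t=\phi_t'\circ h$ for all $t\ge0$. It is *uniform* if $h$ and $h^{-1}$ are uniformly continuous on bounded sets. A *local conjugacy* is a homeomorphism $h:U\to U'$ between nonempty open sets such that $h(\phi_t(x))=\phi_t'(h(x))$ as long as the trajectory of $x$ stays in $U$.

Considering the first exit time from $U$ shows that the inverse of a local conjugacy is a local conjugacy.

**Definition 2.2 (Matching gaps).** Set
$$
g_k=\max\Big\{\log\frac{\lambda_{k+1}}{\lambda_k},\ \log\frac{\lambda'_{k+1}}{\lambda'_k}\Big\},\qquad
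d_k=\max_{j\in\{k,k+1\}}\Big|\log\frac{\lambda_j'}{\lambda_j}\Big|.
$$
The operators $A$ and $A'$ have *matching gaps* if $\min\{g_k,d_k\}\to0$.

Thus, at every large index, either neither spectrum has an appreciable relative gap, or both have almost the same gap.

## 3. Conjugacy of contractive systems on Hilbert spaces

**Theorem 3.1 (Classification).** *Consider two contractive systems of the form (2). Assume that each one satisfies $F=0$ or $\sup_k(\lambda_{k+1}-\lambda_k)=\infty$. Then:*

*(i) they are conjugate if and only if $A$ and $A'$ have matching gaps;*

*(ii) they are uniformly conjugate if and only if $\lambda_k'/\lambda_k\to1$;*

*(iii) the first system is conjugate to the one-dimensional heat equation if and only if $\lambda_{k+1}/\lambda_k\to1$.*

**Remark 3.2 (About the classification).**

(i) By Weyl's law, all Dirichlet heat equations on smooth bounded domains are conjugate. Two of them are uniformly conjugate exactly when the domains have equal dimension and equal volume.

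(ii) There is no single normal form. The linear systems with $\lambda_k=\rho^k$, $\rho>1$, are pairwise non-conjugate. Deleting one mode from such a system changes its conjugacy class.

The proof uses finite-dimensional building blocks. A *cell* is a nonzero finite-dimensional Euclidean space $V$ with a continuous flow $\phi_t$, $t\in\mathbb R$, such that $\|\phi_t(v)\|\le e^{-ct}\|v\|$ for some $c>0$ and all $t\ge0$.

If $S$ is the unit sphere of a cell, then $(t,v)\mapsto\phi_t(v)$ is a homeomorphism from $\mathbb R\times S$ onto $V\setminus\{0\}$. Convergence to the origin corresponds to $t\to+\infty$. Hence any homeomorphism $\sigma:S\to S'$ between the unit spheres of two cells extends to a conjugacy:
$$
h(\phi_t(v))=\phi'_t(\sigma(v)),\qquad h(0)=0. \tag{4}
$$

For cells of equal dimension, define
$$
D(V,V')=\inf_h\ \sup_{v\in V}\big|\min\{1,\|h(v)\|\}-\min\{1,\|v\|\}\big|,
$$
where $h$ ranges over all conjugacies. This is a pseudometric. Using $h\oplus I$ shows that $D(V\oplus W,V'\oplus W)\le D(V,V')$ for every cell $W$. The map (4) preserves the unit ball and its complement, so
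$$
D(V,V')\le\sup_{v\in S,\ t\ge0}\big|\,\|\phi_t'(\sigma(v))\|-\|\phi_t(v)\|\,\big|. \tag{5}
$$

**Lemma 3.3 (Sums of cells).** *Equip Hilbert sums of cells with the product semiflow.*

*(i) If $\sum_nD(V_n,V_n')<\infty$, then $\bigoplus_nV_n$ and $\bigoplus_nV_n'$ are conjugate.*

*(ii) Suppose each $V_k$ is a cell for two linear flows $S^k_t$ and $T^k_t$, and $\sup_{t\ge0}\|S^k_t-T^k_t\|\to0$ as $k\to\infty$. Then the two semiflows on $\bigoplus_kV_k$ are uniformly conjugate.*

*Proof.* For (i), choose conjugacies $h_n$ whose errors $\varepsilon_n$ in the definition of $D$ are summable. Set $h(x)=(h_n(x_n))_n$.

Fix $x$ and $0<\eta<1/2$. Choose $N$ such that $\sum_{n>N}\varepsilon_n<\eta$ and $\|(x_n)_{n>N}\|<\eta$. Every $y$ near $x$ satisfies the same tail bound. For such $y$ and $n>N$, we have $\|y_n\|+\varepsilon_n<1$, and therefore $\|h_n(y_n)\|\le\|y_n\|+\varepsilon_n$. The tail of $h(y)$ thus has norm below $2\eta$. Since the first $N$ components are continuous, $h$ is well defined and continuous. The same argument applies to the maps $h_n^{-1}$.

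For (ii), group consecutive cells into finite groups numbered $n=0,1,\dots$, so that the flows on group $n\ge1$ satisfy $\sup_{t\ge0}\|S_t-T_t\|\le4^{-n}$. On group $n$, define $h_n(S_tv)=T_tv$ for $\|v\|=2^n$, as in (4). For $n\ge1$, both $h_n$ and $h_n^{-1}$ differ from the identity by at most $2^{-n}$ on the ball of radius $2^n$. On any bounded set, $h-I$ and $h^{-1}-I$ are therefore uniformly convergent series of uniformly continuous maps. $\square$

For $a,b\in\mathbb R$, let $\mathbb R_{a,b}$ be the real line with the flow
$$
\dot v=-e^{a}v\ \text{ for }v\ge0,\qquad \dot v=-e^{b}v\ \text{ for }v\le0.
$$
Reflection identifies $\mathbb R_{a,b}$ with $\mathbb R_{b,a}$. Let $\mathcal G$ be a finite graph whose vertices are real numbers, with loops and multiple edges allowed. Its cell $V(\mathcal G)$ is the orthogonal sum of the lines $\mathbb R_{a,b}$ over its edges $\{a,b\}$. A diagonal linear system corresponds to a graph with one loop at each $\log\lambda_k$.

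**Lemma 3.4 (Moving and sliding edges).**

*(i) If $\mathcal G'$ is obtained from $\mathcal G$ by moving each end of each edge by at most $\delta$, then $D(V(\mathcal G),V(\mathcal G'))\le\delta$.*

*(ii) For all $a,b,c\in\mathbb R$, we have $D(\mathbb R_{a,b}\oplus\mathbb R_{a,c},\ \mathbb R_{a,b}\oplus\mathbb R_{b,c})=0$.*

*(iii) If $\mathcal G$ and $\mathcal G'$ are connected, with the same vertices and the same number of edges, then $D(V(\mathcal G),V(\mathcal G'))=0$.*

*Proof.* Statement (i) follows from (1) and (5), with $\sigma$ the identity.

For (ii), the two flows coincide on the closed lower half-plane, so let $\sigma$ be the identity on the lower half-circle. Let $v=(\cos\theta,\sin\theta)$ with $0\le\theta\le\pi$, and write $\alpha=e^a$, $\beta=e^b$. For the first flow,
$$
\|\phi_t(v)\|^2=(1-w(\theta))e^{-2\alpha t}+w(\theta)e^{-2\beta t},\qquad w(\theta)=\min\{\cos\theta,0\}^2.
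$$
For the second flow the same formula holds with $\widetilde w(\theta)=1-\max\{\cos\theta,0\}^2$.

Both $w$ and $\widetilde w$ are continuous and nondecreasing from $0$ to $1$. For $0<\varepsilon<1$, the functions
$$
w_\varepsilon=(1-\varepsilon)w+\varepsilon\theta/\pi,\qquad
\widetilde w_\varepsilon=(1-\varepsilon)\widetilde w+\varepsilon\theta/\pi
$$
are increasing homeomorphisms from $[0,\pi]$ onto $[0,1]$. Take $\sigma=\widetilde w_\varepsilon^{-1}\circ w_\varepsilon$ on the upper half-circle. Then $|\widetilde w\circ\sigma-w|\le2\varepsilon$, so the right side of (5) is at most $\sqrt{2\varepsilon}$. Let $\varepsilon\to0$.

For (iii), statement (ii) allows one end of an edge to slide along another edge at zero cost in $D$. Choose a root vertex and a spanning tree. Working outward from the root, slide the parent end of each tree edge to the root. The tree becomes a star. Then slide both ends of every remaining edge to the root. This reduces both graphs to the same star, with the same number of loops at its center. $\square$

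**Lemma 3.5 (Redistribution of modes).** *Let $V,V'$ be the cells of the linear systems $\dot x=-Ax$ and $\dot x=-A'x$ spanned by the eigenvectors with indices $i,\dots,j$. Let $\delta>0$. Suppose that $|\log(\lambda_k'/\lambda_k)|\le\delta$ for $k\in\{i,j\}$, and that $\min\{g_k,d_k\}\le\delta$ for $i\le k<j$. Then $D(V,V')\le6\delta$.*

*Proof.* Cut both lists of logarithmic eigenvalues after every index $k<j$ with $g_k>\delta$. In each resulting pair of pieces, consecutive entries differ by at most $\delta$. The two first entries are within $\delta$ of each other, and so are the two last entries. Modify each pair in three steps.

1. Round every entry down to the grid $\delta\mathbb Z$. Each list now occupies a full interval of the grid. Corresponding endpoints of the two intervals differ by at most $\delta$.
2. If the intervals intersect, move every entry to the nearest point of the intersection. If they do not, they are adjacent single points, and we move one onto the other. Both lists now occupy the same full grid interval.
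3. At every occupied grid point except the largest, move one end of one loop to the next grid point.

The two graphs in each pair are now connected, with the same vertices and the same number of edges. By Lemma 3.4(iii), applied to one pair at a time, the two modified total cells are at distance zero.

No edge end has moved by more than $3\delta$. By Lemma 3.4(i), applied to all pieces at once, each modified total cell is within $3\delta$ of the original. $\square$

The bound does not depend on the number of modes or on how far they are moved. This is what allows the spatial dimension to change.

**Theorem 3.6 (Conjugacy of linear systems).** *If $A$ and $A'$ have matching gaps, then $\dot x=-Ax$ and $\dot x=-A'x$ are conjugate. If $\lambda_k'/\lambda_k\to1$, they are uniformly conjugate.*

*Proof.* The second statement follows from (1) and Lemma 3.3(ii).

For the first, suppose that $\liminf_kd_k=0$. Choose $k_1<k_2<\cdots$ such that $d_{k_n}\le2^{-n}$ and $\min\{g_k,d_k\}\le2^{-n}$ for all $k\ge k_n$. By Lemma 3.5, the two cells with indices $k_n+1,\dots,k_{n+1}$ are at distance at most $6\cdot2^{-n}$. The two cells with indices $1,\dots,k_1$ are at distance at most one. Lemma 3.3(i) gives the conjugacy.

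Suppose instead that $\liminf_kd_k>0$. Then $g_k\to0$. We construct an intermediate spectrum $\lambda_k''=e^{a_k}$ in stages, starting from $a_1=\log\lambda_1$. At stage $n$, use the target $b_k=\log\lambda_k$ if $n$ is odd, and $b_k=\log\lambda_k'$ if $n$ is even. Let $a_{k+1}$ be the point of $[a_k,a_k+1/n]$ nearest to $b_{k+1}$.

The target tends to infinity, and its increments are eventually below $1/(2n)$. The sequence $a_k$ waits when it is ahead of the target and gains on it when it is behind. If the stage continued forever, we would therefore have $a_k=b_k$ for all large $k$. End the stage once this equality has held at two new consecutive indices.

The resulting sequence is nondecreasing and unbounded, and $a_{k+1}-a_k\to0$. For each of the pairs $(\lambda,\lambda'')$ and $(\lambda',\lambda'')$, we have $g_k\to0$, and $d_k=0$ infinitely often. The first case applies to both pairs, and we compose the two conjugacies. $\square$

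**Theorem 3.7 (Removal of the nonlinearity).** *If system (2) is contractive and $\sup_k(\lambda_{k+1}-\lambda_k)=\infty$, then it is uniformly conjugate to $\dot x=-Ax$.*

This is proved in the Appendix.

*Proof of Theorem 3.1.* Sufficiency in (i) and (ii) follows from Theorems 3.6 and 3.7. Necessity follows from Theorem 4.1 below, applied to $h$ and $h^{-1}$.

For (iii), take $\lambda_k'=k^2$. If $\lambda_{k+1}/\lambda_k\to1$, then $g_k\to0$ and the gaps match. Conversely, matching gaps give
$$
\log(\lambda_{k+1}/\lambda_k)\le\min\{g_k,\ 2d_k+2\log(1+1/k)\}\to0.\qquad\square
$$

## 4. Conjugacy invariants on Hilbert spaces

The results of this section require neither contractivity nor an equilibrium.

**Theorem 4.1 (Invariants of local conjugacy).** *Let $h:U\to U'$ be a local conjugacy between any two systems of the form (2). Then:*

*(i) $A$ and $A'$ have matching gaps;*

*(ii) if $h$ is uniformly continuous, then $\limsup_k\lambda_k'/\lambda_k\le1$.*

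After shrinking the sets, assume that $U$ and $U'$ have diameter at most $R$. Fix $B(x_0,3r_0)\subset U$, and set
$$
y_0=h(x_0),\qquad U_0=B(x_0,r_0),\qquad U_0'=h(U_0).
$$
By (3), there is $t_0>0$ with $\phi_t(U_0)\subset U$ for $t\le t_0$. For these times, $h\circ\phi_t=\phi_t'\circ h$ on $U_0$, and $h^{-1}\circ\phi_t'=\phi_t\circ h^{-1}$ on $U_0'$.

The next lemma gives a Lipschitz-type estimate for a map that is only continuous. Its essential feature is that $\kappa$ is chosen before $\varepsilon$.

**Lemma 4.2 (High-frequency estimate).**

*(i) If $x_n,x\in U_0$ and $x_n\rightharpoonup x$, then $h(x_n)\rightharpoonup h(x)$.*

*(ii) For every nonempty open $V\subset U_0$ there is $\kappa>0$ with the following property. For every $\varepsilon\in(0,R]$ there is a nonempty open $W\subset V$ such that, if $x\in W$, $x_n\in U_0$, $x_n\rightharpoonup x$ and $t_n\to0^+$, then*
$$
\sup_n\|e^{-t_nA}(x_n-x)\|\le\kappa\varepsilon
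\quad\Longrightarrow\quad
\limsup_n\|e^{-t_nA'}(h(x_n)-h(x))\|\le\varepsilon .
$$

*Both statements also hold for $h^{-1}$ on $U_0'$.*

*Proof.* For (i), choose $t_n$ by (W1). Then $\phi'_{t_n}(h(x_n))=h(\phi_{t_n}(x_n))\to h(x)$, and (W2) gives the claim.

For (ii), choose $B(z,r)\subset V$ and put $\kappa=r/(2R)$. For integers $j\ge0$, define the open sets
$$
O_j=\{x\in V:\ \|x-z\|^2<(j+1)\kappa^2\varepsilon^2,\ \ \|h(x)-h(z)\|^2>j\varepsilon^2\}.
$$
The set $O_0$ is nonempty, and $O_j\ne\emptyset$ implies $j\varepsilon^2<R^2$. Let $W=O_j$, where $j$ is the largest index with $O_j\neq\emptyset$.

Suppose the implication fails at $x\in W$. Along a subsequence, the norms in its conclusion converge to some $\ell>\varepsilon$. Set $\tilde x_n=\phi_{t_n}(x_n)$. By (3),
$$
\tilde x_n-x=e^{-t_nA}(x_n-x)+o(1),\qquad
h(\tilde x_n)-h(x)=e^{-t_nA'}(h(x_n)-h(x))+o(1).
$$
Both sequences are weakly null, by (i) and (W2). Expanding the squares gives
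$$
\limsup_n\|\tilde x_n-z\|^2\le\|x-z\|^2+\kappa^2\varepsilon^2<(j+2)\kappa^2\varepsilon^2\le3\kappa^2R^2<r^2,
$$
$$
\lim_n\|h(\tilde x_n)-h(z)\|^2=\|h(x)-h(z)\|^2+\ell^2>(j+1)\varepsilon^2.
$$
Hence $\tilde x_n\in O_{j+1}$ for large $n$, a contradiction. The proofs for $h^{-1}$ are identical. $\square$

Below we write $G_x(p)=h(x+p)-h(x)$.

*Proof of Theorem 4.1(i).* Let $N(\mu)$ and $N'(\mu)$ count the eigenvalues of $A$ and $A'$ in $(0,\mu]$. We first prove the following assertion.

> **(N)** Let $\rho>1$ and $\mu_n\to\infty$. If $A$ has no eigenvalue in $(\mu_n/\rho,\rho\mu_n)$, then $N'(\mu_n)=N(\mu_n)$ for all large $n$.

Let $P_n,P_n'$ be the spectral projections for $(0,\mu_n]$. Choose $r',r>0$ such that
$$
B(y_0,3r')\subset U_0',\qquad \overline B(x_0,2r)\subset U_0,\qquad h(\overline B(x_0,2r))\subset B(y_0,r').
$$
For $x\in B(x_0,r)$, the map $G_x$ sends $\overline B(0,r)$ into $\overline B(0,2r')$. Moreover, $h(x)+\overline B(0,2r')\subset U_0'$.

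*Step 1: slowly decaying perturbations keep a slow component.* Apply Lemma 4.2(ii) to $h^{-1}$ and the open set $h(B(x_0,r))$, obtaining $\kappa$. Since $\rho>1$, we can choose $s>0$ so large that
$$
\varepsilon:=\tfrac r4e^{-s/\rho}\quad\text{satisfies}\quad Re^{-s}\le\kappa\varepsilon/3 .
$$
Let $W'$ be the corresponding open set. Choose a ball $B(y_1,2b)\subset W'$ with $0<b\le\kappa\varepsilon/3$ whose preimage under $h$ has diameter at most $\varepsilon$. Put $V_1=h^{-1}(B(y_1,b))$ and
$$
\Sigma_n=\{p\in P_n\mathcal X:\|p\|=r\},\qquad
C_n=\{q\in\mathcal X':\|q\|\le2r',\ \|P_n'q\|\ge b\}.
$$
We claim that, for each $x\in V_1$,
$$
G_x(\Sigma_n)\subset C_n\quad\text{for all large }n. \tag{6}
$$

Otherwise, along a subsequence, there are $p_n\in\Sigma_n$ such that $q_n=G_x(p_n)$ satisfies $\|P_n'q_n\|<b$. We may assume that $p_n\rightharpoonup p$. Lemma 4.2(i) gives $q_n\rightharpoonup q:=G_x(p)$. Then $P_n'q_n\rightharpoonup q$ as well, so $\|q\|\le b$. It follows that $h(x)+q\in B(y_1,2b)\subset W'$ and $\|p\|\le\varepsilon$.

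With $t_n=s/\mu_n$,
$$
\|e^{-t_nA'}(q_n-q)\|\le b+Re^{-s}+b\le\kappa\varepsilon .
$$
The lemma, at the point $h(x)+q$, gives $\limsup_n\|e^{-t_nA}(p_n-p)\|\le\varepsilon$. But the eigenvalues of $A$ on $P_n\mathcal X$ are at most $\mu_n/\rho$, so $\|e^{-t_nA}p_n\|\ge re^{-s/\rho}=4\varepsilon$. Since $\|p\|\le\varepsilon$, this is a contradiction.

*Step 2: slow components do not come from purely fast perturbations.* Apply Lemma 4.2(ii) to $h$ and $V_1$, obtaining $\kappa_1$. Choose $s_1>0$ so large that
$$
\varepsilon_1:=\tfrac b2e^{-s_1}\quad\text{satisfies}\quad Re^{-\rho s_1}\le\kappa_1\varepsilon_1 .
$$
Fix $x$ in the corresponding open subset of $V_1$. We claim that
$$
P_nG_x^{-1}(q)\ne0\quad\text{for all }q\in C_n\text{ and all large }n. \tag{7}
$$

Otherwise, along a subsequence, there are $q_n\in C_n$ such that $p_n=G_x^{-1}(q_n)$ satisfies $P_np_n=0$. Then $p_n\rightharpoonup0$. With $t_n=s_1/\mu_n$,
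$$
\|e^{-t_nA}p_n\|\le Re^{-\rho s_1}\le\kappa_1\varepsilon_1,\qquad
\|e^{-t_nA'}q_n\|\ge be^{-s_1}=2\varepsilon_1 .
$$
This contradicts the lemma.

*Step 3: comparison of dimensions.* By (6) and (7), for large $n$ we have continuous maps
$$
\Sigma_n\xrightarrow{\ G_x\ }C_n\xrightarrow{\ P_nG_x^{-1}\ }P_n\mathcal X\setminus\{0\}.
$$
Their composition is the inclusion, which is a homotopy equivalence. Thus $C_n$ has nonzero reduced homology in degree $N(\mu_n)-1$.

On the other hand, $C_n$ deformation retracts onto a sphere of dimension $N'(\mu_n)-1$: first shrink $(I-P_n')q$ to zero, and then rescale to radius $b$. The two dimensions must agree, which proves (N).

*Step 4: matching gaps.* Suppose that $\min\{g_k,d_k\}\ge3\eta>0$ along a subsequence. Passing to a further subsequence and exchanging the systems if necessary, assume that $\lambda_{k+1}\ge e^{3\eta}\lambda_k$.

Apply (N) at the levels $e^\eta\lambda_k$ and $e^{-\eta}\lambda_{k+1}$. For large $k$ in the subsequence, $N'$ equals $k$ at both levels, so
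$$
\lambda_k'\le e^\eta\lambda_k,\qquad\lambda_{k+1}'>e^{-\eta}\lambda_{k+1}.
$$
In particular, $\lambda'_{k+1}\ge e^\eta\lambda_k'$. The same argument for $h^{-1}$, with $\eta/3$ in place of $\eta$, gives
$$
\lambda_k\le e^{\eta/3}\lambda_k',\qquad\lambda_{k+1}>e^{-\eta/3}\lambda_{k+1}'.
$$
Hence $d_k\le\eta$, a contradiction. $\square$

*Proof of Theorem 4.1(ii).* Suppose that $\lambda_k'\ge\rho\lambda_k$ along a subsequence, with $\rho>1$. Choose $r'>0$ with $B(y_0,2r')\subset h(B(x_0,r_0/2))$. By uniform continuity, choose $0<b<r_0/4$ such that points of $U$ at distance at most $2b$ have images at distance at most $r'$.

Apply Lemma 4.2(ii) to $h^{-1}$ and $B(y_0,r')$, obtaining $\kappa$. Choose $s>0$ so large that $\varepsilon=\frac b2e^{-s}$ satisfies $Re^{-\rho s}\le\kappa\varepsilon$. Fix a point $h(x)$ in the corresponding open set.

Let $P$ project onto the first $k$ eigenvectors of $A$, and let $P'$ project onto the first $k-1$ eigenvectors of $A'$. Let $\Delta$ be the closed ball of radius $r'$ in $P'\mathcal X'$, and set $\psi=PG_x^{-1}:\Delta\to P\mathcal X$.

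Since $\dim\Delta<\dim P\mathcal X$, there is a continuous, nowhere vanishing $\tilde\psi:\Delta\to P\mathcal X$ with $\|\tilde\psi-\psi\|\le b$. Indeed, a polynomial approximation of $\psi$ has an image of measure zero, so a small translate of it avoids the origin. Define
$$
\xi=\tilde\psi-\psi+b\,\tilde\psi/\|\tilde\psi\| .
$$
Then $\|\xi\|\le2b$ and $\|\psi+\xi\|\ge b$. By the choice of $b$, the continuous map
$$
q\mapsto P'\big[q-G_x\big(G_x^{-1}(q)+\xi(q)\big)\big]
$$
sends $\Delta$ into itself. At a fixed point $q$, set $p_k=G_x^{-1}(q)+\xi(q)$ and $q_k=G_x(p_k)$. Then
$$
x+p_k\in U_0,\qquad\|Pp_k\|\ge b,\qquad P'q_k=0 .
$$

In particular, $q_k\rightharpoonup0$. With $t_k=s/\lambda_k$,
$$
\|e^{-t_kA'}q_k\|\le Re^{-\rho s}\le\kappa\varepsilon,\qquad
\|e^{-t_kA}p_k\|\ge be^{-s}=2\varepsilon .
$$
This contradicts the lemma. $\square$

**Remark 4.3 (About regularity).** By Theorem 4.1(ii), a conjugacy from a heat equation to one in a lower space dimension is not uniformly continuous on any nonempty open set.

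## 5. Application to reaction-diffusion systems

Let $\Omega\subset\mathbb R^m$ be a smooth, bounded, connected domain. Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ with all $\gamma_i>0$, and let $f:\mathbb R^n\to\mathbb R^n$ be globally Lipschitz. On $L^2(\Omega;\mathbb R^n)$, consider
$$
\frac{\partial u}{\partial t}=\Gamma\nabla^2u+f(u) \tag{8}
$$
with Neumann boundary conditions.

Let $0=\nu_1<\nu_2\le\cdots$ be the Neumann eigenvalues of $\Omega$. Write $\mathcal S$ for the constant functions and $\bar u$ for the spatial average of $u$. Define the *diffusive volume*
$$
\mathcal V=|\Omega|\sum_{i=1}^n\gamma_i^{-m/2}.
$$

For a linear reaction $f(u)=Ju$, we use the condition
$$
J-\nu_k\Gamma\ \text{ is Hurwitz for every }k\ge2. \tag{9}
$$
It follows from Arcak's matrix inequalities [13], which underlie the semi-contraction result of [1]. These ask for a positive definite $P$ with
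$$
P\Gamma+\Gamma P\succeq0,\qquad P(J-\nu_2\Gamma)+(J-\nu_2\Gamma)^\top P\prec0 .
$$

**Theorem 5.1 (Normal form for reaction-diffusion systems).**

*(i) If $f(u)=Ju$ and (9) holds, there is a homeomorphism $u\mapsto(\bar u,w)$ from $L^2(\Omega;\mathbb R^n)$ onto $\mathbb R^n\times L^2(0,\pi)$ that transforms (8) into*
$$
\dot{\bar u}=J\bar u,\qquad w_t=w_{xx},\qquad w(t,0)=w(t,\pi)=0 .
$$

*(ii) The restrictions to $\mathcal S^\perp$ of two systems as in (i) are uniformly conjugate if and only if $m=m'$ and $\mathcal V=\mathcal V'$.*

*(iii) If two systems (8), with arbitrary Lipschitz reactions, admit a local conjugacy that is uniformly continuous in both directions, then $m=m'$ and $\mathcal V=\mathcal V'$.*

*(iv) If $m=1$ and (8) is contractive, with any Lipschitz reaction and any number of species, then it is conjugate to the scalar one-dimensional heat equation.*

*Proof.* By Weyl's law, the eigenvalue counting function of $-\Gamma\nabla^2$ is asymptotic to $c_m\mathcal V\mu^{m/2}$. Hence its eigenvalues satisfy
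$$
\lambda_k\sim\big(k/(c_m\mathcal V)\big)^{2/m}. \tag{10}
$$
This is unaffected by adding the identity or removing finitely many modes.

For linear $f$, the system is the product of $\dot{\bar u}=J\bar u$ and its restriction to $\mathcal S^\perp$. This restriction is the Hilbert sum, over $k\ge2$, of the flows $e^{t(J-\nu_k\Gamma)}$ on $\mathbb R^n$.

Let $\gamma=\min_i\gamma_i$. If $\nu_k\gamma>\|J\|$, the $k$th flow defines a cell, and Duhamel's formula gives
$$
\sup_{t\ge0}\|e^{t(J-\nu_k\Gamma)}-e^{-t\nu_k\Gamma}\|\le\frac{\|J\|}{\nu_k\gamma}.
$$
By (9) and Lyapunov's theorem, each of the finitely many remaining flows defines a cell after a linear change of coordinates. Lemma 3.3(ii) shows that the restriction is uniformly conjugate to $u_t=\Gamma\nabla^2u$ on $\mathcal S^\perp$. Statements (i) and (ii) now follow from (10) and Theorem 3.1.

For general $f$, system (8) has the form (2) with $A=I-\Gamma\nabla^2$ and $F(u)=u+f(u)$. Statement (iii) follows from (10) and Theorem 4.1(ii), applied in both directions. If $m=1$, then (10) implies that $\lambda_{k+1}/\lambda_k\to1$ and that $\lambda_{k+1}-\lambda_k$ is unbounded. Theorem 3.1(iii) gives (iv). $\square$

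**Remark 5.2 (Other nonlinear systems).** The Laplacian on the sphere $S^m$ has distinct eigenvalues $j(j+m-1)$. Their differences are unbounded and their ratios tend to one. Hence every contractive scalar reaction-diffusion equation on $S^m$ with a Lipschitz reaction is conjugate to the one-dimensional heat equation.

Theorem 3.1 can also be composed with local linearization theorems such as those of [5, 6]. Suppose a system is locally conjugate near an equilibrium to $\dot x=-Ax$, with $A$ as in (2) and $\lambda_{k+1}/\lambda_k\to1$. Then it is locally conjugate to the one-dimensional heat equation.

## 6. Conclusion

For positive definite self-adjoint linear systems with compact resolvent, topological conjugacy retains only the persistent relative gaps of the spectrum and the number of modes below them. When there are no such gaps, the one-dimensional heat equation takes the place of the Euclidean normal form $\dot y=-y$. Uniform conjugacy retains exactly the leading asymptotics of the eigenvalues.

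Two cases are not settled here. The first is sufficiency for general contractive Lipschitz nonlinearities when $\lambda_{k+1}-\lambda_k$ is bounded. The second is the classification without a compact resolvent, as for equations on $\mathbb R^m$ or systems with non-diffusing species.

## Appendix

*Proof of Theorem 3.7.* By Banach's fixed point theorem the system has a unique equilibrium. After translating it to the origin, we may assume that $F(0)=0$.

Let $L>0$ be a Lipschitz constant of $F$, and choose $C\ge1$ with $C^{-1}\|x\|\le\|x\|_*\le C\|x\|$. Put $\eta_n=4^{-n}/(10C^2)$. Choose $\lambda_1<\mu_1<\mu_2<\cdots$ in distinct spectral gaps, with
$$
\operatorname{dist}(\mu_n,\operatorname{spec}A)\ge4L/\eta_n .
$$
In particular, $\mu_n\ge4L/\eta_n$. Let $P_n$ be the spectral projection for $(0,\mu_n]$. Set $Q_n=I-P_n$, $P_0=0$ and $E_n=P_n-P_{n-1}$.

*Step 1: invariant manifolds and foliations.* We use the standard Lyapunov–Perron construction; see [14]. Work in the norm $\sup_te^{\mu_nt}\|w(t)\|$. The solutions on $t\le0$ with finite norm are the fixed points of
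$$
w(t)=e^{-tA}p-\int_t^0e^{-(t-s)A}P_nF(w(s))\,ds+\int_{-\infty}^te^{-(t-s)A}Q_nF(w(s))\,ds,
$$
where $p\in P_n\mathcal X$. The differences $w(t)=\phi_t(y)-\phi_t(x)$ on $t\ge0$ with finite norm are the fixed points of
$$
w(t)=e^{-tA}q+\int_0^te^{-(t-s)A}Q_nH(s)\,ds-\int_t^\infty e^{-(t-s)A}P_nH(s)\,ds,
$$
where $q\in Q_n\mathcal X$ and $H(s)=F(\phi_s(x)+w(s))-F(\phi_s(x))$. Each integral has Lipschitz constant at most $\eta_n/4$ in the weighted norm. The contraction principle gives two facts.

- The points with a backward solution that is $O(e^{-\mu_nt})$ as $t\to-\infty$ form the graph $M_n$ of an $\eta_n$-Lipschitz map $\Phi_n:P_n\mathcal X\to Q_n\mathcal X$ with $\Phi_n(0)=0$. On $M_n$, the semiflow is the complete flow of a Lipschitz ODE.
- Write $x\sim_ny$ if $\|\phi_t(x)-\phi_t(y)\|=O(e^{-\mu_nt})$ as $t\to\infty$. Each equivalence class is the graph of an $\eta_n$-Lipschitz map $Q_n\mathcal X\to P_n\mathcal X$. Equivalent points satisfy $\|\phi_t(x)-\phi_t(y)\|\le2e^{-\mu_nt}\|x-y\|$.

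Since $\eta_n<1$, the class of $x$ meets $M_n$ in exactly one point $\pi_nx$. The definitions give $M_{n-1}\subset M_n$, $\pi_{n-1}\pi_n=\pi_{n-1}$ and $\pi_n\phi_t=\phi_t\pi_n$.

For $z=\pi_nx$, the two graph bounds read $\|Q_nz\|\le\eta_n\|P_nz\|$ and $\|P_n(z-x)\|\le\eta_n\|Q_n(z-x)\|$. They imply
$$
\|\pi_nx-P_nx\|\le3\eta_n\|x\|. \tag{11}
$$

Call a map *completely continuous* if it sends weakly convergent sequences to norm convergent sequences. By weak compactness of balls, such a map is uniformly continuous on bounded sets. By (W1), $\phi_t$ is completely continuous for $t>0$.

The same holds for $\pi_n$. If $x_j\rightharpoonup x$, then $(\pi_nx_j)$ is precompact in $M_n$ by (11). Passing to the limit in the decay bound above shows that every limit point is equivalent to $x$, and so equals $\pi_nx$.

*Step 2: the first manifold.* For a unit vector $p\in P_1\mathcal X$, set $z(r)=rp+\Phi_1(rp)$. If $0<r<r'$, then $\|z(r')-(r'/r)z(r)\|\le2\eta_1(r'-r)$. Therefore
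$$
\|z(r')\|_*-\|z(r)\|_*\ge(C^{-1}-2C\eta_1)(r'-r)>0 .
$$
It follows that $z\mapsto P_1z/\|P_1z\|$ maps $\{z\in M_1:\|z\|_*=1\}$ homeomorphically onto the unit sphere of $P_1\mathcal X$. By contractivity, every nonzero trajectory in $M_1$ crosses this set exactly once. Formula (4) gives a conjugacy $h_1:M_1\to P_1\mathcal X$ to the linear flow.

*Step 3: the higher manifolds.* For $n\ge2$ and $z\in M_n$, let $v_n(z)=E_n(z-\pi_{n-1}z)$. If $z,\tilde z\in M_n$ and $z\sim_{n-1}\tilde z$, the graph bounds give
$$
\|z-\tilde z\|\le2\|E_n(z-\tilde z)\| .
$$
Thus $(\pi_{n-1},v_n):M_n\to M_{n-1}\times E_n\mathcal X$ is continuous, injective and proper. By invariance of domain it is a homeomorphism.

Along trajectories, $\|\dot v_n+Av_n\|\le2L\|v_n\|$. So $\|v_n\|$ decays at an exponential rate between $\mu_{n-1}/2$ and $\mu_n+2L$. For $z\notin M_{n-1}$, let $\tau$ be the unique time with $\|v_n(\phi_{-\tau}z)\|=2^n$, and define
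$$
h_n(z)=e^{-\tau A}v_n(\phi_{-\tau}z).
$$
Set $h_n=0$ on $M_{n-1}$. The rate bounds show that $h_n$ is continuous, and by construction $h_n\phi_t=e^{-tA}h_n$.

The map $(\pi_{n-1},h_n)$ is bijective. Indeed, given $(\zeta,y)$ with $y\ne0$, the time $\tau$ is determined by $\|e^{\tau A}y\|=2^n$. Then $\phi_{-\tau}z$ must be the point with $(\pi_{n-1},v_n)$-coordinates $(\phi_{-\tau}\zeta,e^{\tau A}y)$. By invariance of domain, $(\pi_{n-1},h_n)$ is a homeomorphism.

The conditions $\|v_n(z)\|\le2^n$ and $\|h_n(z)\|\le2^n$ are equivalent. When they hold, Duhamel's formula gives
$$
\|h_n(z)-v_n(z)\|\le\int_0^\infty2L\,2^ne^{-\mu_{n-1}s/2}\,ds\le2^n\eta_{n-1}. \tag{12}
$$

*Step 4: the global map.* By (11), for $n\ge2$,
$$
\|v_n(\pi_nx)-E_nx\|\le6\eta_{n-1}\|x\|. \tag{13}
$$
Define $h(x)=\sum_nh_n(\pi_nx)$. By (12) and (13), the series $h-I=\sum_n(h_n\pi_n-E_n)$ converges uniformly on bounded sets. Hence $h-I$ is completely continuous.

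By construction, $h\phi_t=e^{-tA}h$ and $P_nh=h\pi_n$, and $h$ maps $M_n$ homeomorphically onto $P_n\mathcal X$. Thus $h(x)$ determines every $\pi_nx$. Since $\pi_nx\to x$ by (11), the map $h$ is injective.

Suppose that $\|h(x)\|\le2^j$ with $j\ge1$. Then $\pi_jx$ lies in a compact set depending only on $j$. By (11)–(13),
$$
\|x\|\le\|P_jx\|+\|Q_jx\|\le\|\pi_jx\|+2^j+\sum_{n>j}2^n\eta_{n-1}+9\Big(\sum_{n\ge1}\eta_n\Big)\|x\| .
$$
The last coefficient is below $1/2$. Hence preimages of bounded sets are bounded.

For any $y\in\mathcal X$, the points $h^{-1}(P_ny)$ therefore have a weak limit point $x$. Since $h$ is weakly sequentially continuous, $h(x)=y$. So $h$ is onto. The same compactness argument, together with injectivity, shows that $h^{-1}$ is weakly sequentially continuous. Thus $h^{-1}-I=-(h-I)\circ h^{-1}$ is completely continuous. Both $h$ and $h^{-1}$ are therefore uniformly continuous on bounded sets. $\square$
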